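# Hybrid Adaptive Control: Near-Optimal Regret for the Linear Quadratic Regulator with Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal regret for an unknown linear quadratic regulator (LQR) is of order $\sqrt T$, and exact structural knowledge can make it logarithmic. In practice, prior knowledge is often a finite log that excites only some directions. We determine the optimal regret in this hybrid setting, up to logarithmic factors, with no coverage requirement. For nondegenerate unstructured systems with $d_x$ states and at most $d_x$ inputs, it is $\sum_i\min\{\sqrt{d_xT},\,d_xT/\lambda_i\}$ up to an additive $d_x^2$. Here the $\lambda_i$ are the eigenvalues of the offline Gram matrix plus a matrix describing the optimal closed loop. In particular, logs from one suboptimal controller can give polylogarithmic regret, even when purely offline learning has linear regret and purely online learning has regret $\Omega(\sqrt T)$. For arbitrary compact model classes, we give upper and lower bounds in terms of a single hybrid exploration coefficient. On convex classes, our algorithm competes at every system with the best policy for its hardest two-point subproblem.

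## 1 Introduction

The LQR is the standard test case for learning to control an unknown system. With $d_x$ states, $d_u$ inputs and horizon $T$, its optimal regret is $\tilde\Theta(d_u\sqrt{d_xT})$ (Simchowitz and Foster, 2020). The square root arises because a fixed linear controller excites only $d_x$ of the $d_x+d_u$ state-input directions. The learner must pay to probe the others.

Two kinds of prior knowledge are known to avoid this cost. The first is exact structure, such as a known system matrix or a known affine family (Cassel et al., 2020; Liu, 2026a). The second is an offline experiment that excites every direction, from which a good controller can be computed directly (Mania et al., 2019). An operating log typically provides neither. It is noisy, and if one controller produced it, its Gram matrix is singular however long the log is.

This leaves a basic question: *What is the optimal regret of adaptive LQR when the learner starts with a finite offline dataset of arbitrary coverage?*

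To our knowledge, this question has remained open. We settle it up to logarithmic factors with an idea from preference learning. Bose et al. (2024) count offline data inside the exploration coefficient of an online learner, which then pays only for the $d_{\rm hyb}$ directions left uncovered. In control, the learner's own closed loop supplies a second dataset for free. The right notion of coverage combines the two, and it depends on the unknown optimal controller.

| Work | Problem | Prior knowledge | Result |
|---|---|---|---|
| Simchowitz and Foster (2020) | LQR | none | $\tilde\Theta(d_u\sqrt{d_xT})$ |
| Cassel et al. (2020) | LQR | $A$ or $B$ exactly | polylogarithmic; $\Omega(\sqrt T)$ in a degenerate case |
| Lee et al. (2024) | LQR | approximate basis | upper bounds |
| Liu (2026a) | LQR | exact affine structure | local rates $1$, $\log T$ or $\sqrt T$ |
| Bu et al. (2022) | scalar pricing | finite data | matching bounds |
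| This work | LQR | finite data and structure | matching instance-dependent bounds |

*Table 1: The closest results.*

### 1.1 Contributions

- We give an algorithm whose regret is controlled by a hybrid exploration coefficient, for any compact model class (Theorem 1). The same coefficient gives a lower bound for every policy (Theorem 2).
- For unstructured dynamics, we find the optimal regret for every offline Gram matrix, with sharp dependence on the dimensions (Theorems 3 and 4). This yields explicit rates for closed-loop logs and for a known state matrix (Corollaries 1 and 2).

### 1.2 Paper Organization

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithm and the general bounds. Section 5 treats unstructured dynamics and compares hybrid control with its two pure counterparts. Section 6 concludes. The appendices contain the remaining proofs.

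## 2 Related Work

**Regret in adaptive LQR.** Abbasi-Yadkori and Szepesvári (2011) obtained $\tilde O(\sqrt T)$ regret. Mania et al. (2019) and Simchowitz and Foster (2020) analyzed certainty equivalence with probing noise, on which our algorithm builds. Our lower bounds use the observation that information beyond the optimal closed loop must be paid for in regret. It goes back to Polderman (1986) and was made quantitative by Simchowitz and Foster (2020) and Ziemann and Sandberg (2022). The use of Assouad's lemma also follows Simchowitz and Foster.

**Control with prior knowledge.** Cassel et al. (2020) and Jedra and Proutiere (2022) obtain polylogarithmic and logarithmic regret when $B$ is known, or when $A$ is known and the optimal gain is nondegenerate. Lee et al. (2024) allow a misspecified basis, at a cost linear in $T$. Liu (2026a) classifies local minimax rates for affine families through controller identifiability; see also Vignola et al. (2026). Liu (2026b) obtains minimax rates for partially observed control on fixed parameter sets. Our bounds hold at each instance and finite horizon, with prior information that is noisy and may grow with $T$. That several controllers can jointly restore identifiability is classical (Söderström et al., 1976). We determine its value in regret.

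**Theory of hybrid learning.** Besides Bose et al. (2024), uncovered dimensions appear in linear MDPs (Tan et al., 2024) and linear bandits (Vijayan et al., 2025; Chandak et al., 2026). For pricing one product, Bu et al. (2022) discovered phase transitions in the dataset size and an inverse-square law in the distance between historical and optimal prices. Corollary 1 is a matrix version of that law for dynamical systems.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $d=d_x+d_u$.

### 3.1 The Linear Quadratic Regulator

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta z_t+w_t,\qquad \theta=[A\ \ B],\quad z_t=(x_t,u_t),$$
where $x_0,w_0,w_1,\dots$ are independent $N(0,I)$ vectors. The stage cost is $x^\top Qx+u^\top Ru$, with known $Q,R\succeq I$. For a gain $K$, put
$$Z_K=\begin{bmatrix}I\\K\end{bmatrix},\qquad P(\theta,K)=\sum_{t\ge0}\big((\theta Z_K)^t\big)^\top(Q+K^\top RK)(\theta Z_K)^t .$$
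Let $K=K(\theta)$ be the optimal gain. We abbreviate $Z=Z_K$, $F=\theta Z$, $P=P(\theta,K)$ and $\Psi=R+B^\top PB$. The Riccati equations read
$$P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0. \tag{1}$$

As in Ziemann and Sandberg (2022), we use the terminal cost $x_T^\top Px_T$. The regret of a policy $\pi$ is its expected cost minus the optimal expected cost. Completing the square gives
$$\mathrm{Reg}_T(\pi,\theta)=\mathbb E\sum_{t<T}\xi_t^\top\Psi\xi_t,\qquad \xi_t=u_t-Kx_t .$$
For a second system $\theta'$, primes denote the corresponding quantities. We write $\Delta=\theta'-\theta=[\Delta_A\ \ \Delta_B]$ and $\delta=\|K'-K\|$.

### 3.2 Offline, Online and Hybrid Control

**Offline control.** The learner receives $N$ transitions $(z_i^{\rm off},\ \theta z_i^{\rm off}+w_i^{\rm off})$ with independent standard Gaussian noise, and commits to a gain. Each $z_i^{\rm off}$ is drawn by a rule that may use earlier data but does not otherwise depend on $\theta$. Let $\Lambda_{\rm off}=\sum_i z_i^{\rm off}(z_i^{\rm off})^\top$.

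**Online control.** There is no dataset, and $u_t$ may be any randomized function of the observed history.

**Hybrid control.** The input may depend on both the dataset and the history. Regret counts only the $T$ online steps, and its expectation includes the dataset.

## 4 Hybrid Certainty Equivalence

### 4.1 Algorithm Description

Hybrid Certainty Equivalence (HCE) pools offline and online transitions in one confidence set. It plays the optimal gain of a member of this set and adds probing noise only to the extent that the data require.

The algorithm is given a model class $\Theta$, a stabilizing gain $K_s$ and a logarithmic factor $L$, all specified in Section 4.2. For sufficiently large constants $C_1,C_2,C_3$, chosen in that order, set
$$\beta=C_2dL,\qquad \ell_j=2^j\lceil C_3\beta\rceil,\qquad \tau_j=\sqrt{\beta\ell_j}.$$
Epoch $j$ starts at $t_j=\sum_{i<j}\ell_i$ and has length $\ell_j$, truncated at time $T$. Note that $\tau_j\le\ell_j$, and that $\ell_j\le 2T$ for every epoch $j\ge1$ that starts before $T$.

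**Algorithm 1 (HCE).**

1. In epoch $0$, set $\mathcal C_0=\Theta$, $K_0=K_s$ and $\Sigma_0=I$.
2. At the start of epoch $j\ge1$, form $V_j=I+\Lambda_{\rm off}+\sum_{t<t_j}z_tz_t^\top$ and $\hat\theta_j=(\sum x^+z^\top)V_j^{-1}$. The last sum runs over all offline and online transitions $(z,x^+)$ seen so far. Set
$$\mathcal C_j=\{\theta'\in\mathcal C_{j-1}:\|(\theta'-\hat\theta_j)V_j^{1/2}\|^2\le\beta/4\}.$$
Choose $\theta_j\in\mathcal C_j$ and let $K_j=K(\theta_j)$. Write $Z_j=Z_{K_j}$.
3. For $j\ge1$, choose the probing covariance by one of two rules, fixed in advance.
   - *Diameter rule.* Set $\Sigma_j=D_j^2I$, where $D_j=\max_{\theta'\in\mathcal C_j}\|K(\theta')-K_j\|$.
   - *Spectral rule.* Let $\Pi_j$ project onto the eigenvectors of $W_j=\Lambda_{\rm off}+\ell_jZ_jZ_j^\top$ with eigenvalue below $\tau_j$. Set $\Sigma_j=(\tau_j/\ell_j)Y_j\Pi_jY_j^\top$, where $Y_j=[-K_j\ \ I]$.
4. During epoch $j$, play $u_t=K_jx_t+\Sigma_j^{1/2}g_t$ with independent $g_t\sim N(0,I)$.
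5. *Fallback.* As soon as $\mathcal C_j=\varnothing$ or $\|x_t\|>C_1e^L$, play $u=K_sx$ for all remaining steps.

For convex $\Theta$, an epoch of the spectral rule needs one convex feasibility problem, one Riccati equation and one eigendecomposition. We make no computational claim for the diameter rule.

### 4.2 Assumptions

Fix $\kappa\ge2$. All constants $c,C,C_i$, including those implicit in $\asymp$, depend only on $\kappa$. In particular, they do not depend on the dimensions.

**Assumption 1 (Known stabilizing gain).** The true system lies in a known compact set $\Theta$, and $\|R\|\le\kappa$. Every $\theta\in\Theta$ satisfies $\|\theta\|\le\kappa$ and $\|P(\theta,K_s)\|\le\kappa$.

Since $P\preceq P(\theta,K_s)$, equation (1) gives
$$I\preceq P\preceq\kappa I,\quad \|K\|^2\le\kappa,\quad I\preceq\Psi\preceq CI,\quad F^\top PF\preceq(1-1/\kappa)P. \tag{2}$$
Hence $\|F^t\|^2\le\kappa(1-1/\kappa)^t$. The same gain and stability bounds hold for $K_s$, using $P(\theta,K_s)$.

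**Assumption 2 (Nominal Gram matrix).** There is a deterministic $\Lambda\succeq0$ such that, with $L=\log(T+d+\operatorname{tr}\Lambda)$, every $\theta\in\Theta$ satisfies
$$\mathbb E_\theta\Lambda_{\rm off}\preceq\kappa\Lambda,\qquad \mathbb P_\theta(\Lambda_{\rm off}\succeq\Lambda/\kappa)\ge1-e^{-10L}.$$

This imposes no coverage, since $\Lambda$ may be singular or zero. It holds for every fixed design. After enlarging $\kappa$, it also holds for a log of length $N\ge CdL$ started from $N(0,I)$ and generated by $u=K_bx+N(0,\Sigma_b)$, provided $\|P(\theta,K_b)\|\le\kappa$ on $\Theta$ and $\|\Sigma_b\|\le\kappa$. In that case (see Appendix A.2),
$$\Lambda=N\big(Z_{K_b}Z_{K_b}^\top+\operatorname{diag}(0,\Sigma_b)\big). \tag{3}$$

### 4.3 Model Complexity Measures

Like the coefficient of Bose et al. (2024), ours compares a squared decision error with the information available to detect it, and it shrinks as offline coverage grows.

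**Definition 1.** The hybrid exploration coefficient at $\theta$ with radius $\rho$ is
$$\mathsf H_T(\theta,\rho)=\sup_{\theta'\in\Theta:\ \|\Delta\Lambda^{1/2}\|^2\le\rho}h_T(\theta,\theta'),\qquad h_T(\theta,\theta')=\frac{\delta^2}{T^{-1}+\|\Delta Z\|^2+\delta^2\|\Delta\|^2}.$$

The supremum runs over alternatives that the offline data cannot exclude. Within a factor of three, $h_T$ is the least of three costs:

- $T\delta^2$, for ignoring the alternative;
- $\delta^2/\|\Delta Z\|^2$, for waiting until the closed loop reveals it;
- $1/\|\Delta\|^2$, for probing.

### 4.4 Main Results

Assumptions 1 and 2 are in force from now on.

**Theorem 1.** For every $\theta\in\Theta$, HCE with the diameter rule satisfies
$$\mathrm{Reg}_T(\mathrm{HCE},\theta)\le Cd^2L^2\big(1+\mathsf H_T(\theta,\kappa\beta)\big).$$

To assess optimality at a single system, we use the hardest-alternative benchmark of Cai and Low (2015):
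$$\mathsf B_T(\theta)=\sup_{\theta'\in\Theta}\ \inf_\pi\ \max\{\mathrm{Reg}_T(\pi,\theta),\mathrm{Reg}_T(\pi,\theta')\}.$$
The policy in this benchmark knows that the truth is one of two given systems.

**Theorem 2.** For every $\theta\in\Theta$, we have $\mathsf B_T(\theta)\ge (c/d)\,\mathsf H_T(\theta,c/d)$. If $\Theta$ is convex or $\Lambda=0$, then HCE with the diameter rule satisfies
$$\mathrm{Reg}_T(\mathrm{HCE},\theta)\le Cd^5L^3\big(1+\mathsf B_T(\theta)\big)\qquad\text{for all }\theta\in\Theta .$$

The minimax regret is at least $\sup_\theta\mathsf B_T(\theta)$, so it is determined up to the same factors. For nonconvex classes, the radii in the two theorems differ by $O(d^2L)$, which amounts to rescaling $\Lambda$ by that factor.

*Remark.* Lemma 1 below gives $\delta\le C\|\Delta\|$, so $\mathsf H_T\le C\sqrt T$ always. If $\delta\le\gamma\|\Delta Z\|$ for all alternatives, then $\mathsf H_T\le\gamma^2$. Liu (2026a) characterizes controller identifiability by a local inequality of this kind. Definition 1 covers these two extremes and the cases between them.

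## 5 Passing the Square-Root Barrier with Offline Data

We now seek sharp dimension dependence for unstructured dynamics. In this section, $d_u\le d_x$. Set
$$\tau=\sqrt{d_xT},\qquad M(\theta)=\Lambda+TZZ^\top+\tau I,\qquad \Gamma_T(\theta)=\tau^2\operatorname{tr}M(\theta)^{-1}.$$
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Lambda+TZZ^\top$, and let $d_{\rm hyb}=\#\{i:\lambda_i<\tau\}$. Then
$$\Gamma_T(\theta)=\sum_i\frac{\tau^2}{\lambda_i+\tau}\ \asymp\ d_{\rm hyb}\sqrt{d_xT}+\sum_{i:\lambda_i\ge\tau}\frac{d_xT}{\lambda_i}.$$

### 5.1 Lower Bounds for Offline, Online and Hybrid Control

We first show that an operating log alone can be insufficient.

**Proposition 1.** Suppose $\Theta$ contains the operator-norm ball of radius $r$ around $\theta$, and $\sigma_{\min}(A)\ge1/\kappa$. Let the data come from $u=K_bx$, where $\|K_b-K\|\le c$. For any $N$, every offline learner has regret at least $cr^2T$ at some system in the ball.

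The next bound applies to all hybrid policies. To allow exact side information as well, fix a subspace $\mathcal L\subseteq\mathbb R^d$ and a system $\theta_\star$, and let
$$\mathcal N=\{\theta_\star+\Delta:\ \|\Delta\|\le(d_x/T)^{1/4},\ \text{the rows of }\Delta\text{ lie in }\mathcal L\}.$$
Let $\mu_1,\dots,\mu_p$ be the eigenvalues of the quadratic form $M(\theta_\star)$ restricted to $\mathcal L$. Put $\Gamma^{\mathcal L}=\tau^2\sum_i\mu_i^{-1}$. This equals $\Gamma_T(\theta_\star)$ when $\mathcal L=\mathbb R^d$.

**Theorem 3.** Suppose $T\ge Cd_xL$, $\mathcal N\subseteq\Theta$, and $\sigma_{\min}(A)\ge1/\kappa$ on $\mathcal N$. Then every policy satisfies
$$\sup_{\theta\in\mathcal N}\mathrm{Reg}_T(\pi,\theta)\ge c\,\Gamma^{\mathcal L}-Cd_x^2 .$$
Moreover, $\Gamma_T(\theta)\asymp\Gamma_T(\theta_\star)$ on $\mathcal N$.

For $\Lambda=0$ and $\mathcal L=\mathbb R^d$, this recovers the online lower bound of order $d_u\sqrt{d_xT}$.

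### 5.2 Upper Bounds for Hybrid Control

**Theorem 4.** For every $\theta\in\Theta$, HCE with the spectral rule satisfies
$$\mathrm{Reg}_T(\mathrm{HCE},\theta)\le CL^2\big(\Gamma_T(\theta)+d_x^2\big).$$

*Proof.* We work on the event of Lemma 4 and use its notation $G_j=\ell_j(Z_jZ_j^\top+\operatorname{diag}(0,\Sigma_j))$.

*Probing fills the uncovered directions.* Let $j\ge1$. The identity $I_d=Z_j[I\ \ 0]+\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]Y_j$ gives
$$\Pi_j\preceq2Z_jZ_j^\top+2\operatorname{diag}(0,Y_j\Pi_jY_j^\top).$$
Thus $\tau_j\Pi_j\preceq2G_j$. Whenever epoch $j+1$ exists, Lemma 4(ii) yields
$$W_j+\tau_jI\preceq2(W_j+\tau_j\Pi_j)\preceq2\Lambda_{\rm off}+6G_j\preceq12V_{j+1}. \tag{4}$$
Also $V_1\succeq\Lambda/\kappa+c\ell_0I$. Therefore $V_j\succeq c\tau_jI$ for all $j\ge1$.

*The estimated closed loop can replace the optimal one.* By Lemmas 1(a) and 4(i),
$$\ell_j\|K_j-K\|^2\le C\ell_j\beta/\tau_j=C\tau_j .$$
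Put $M_j=\Lambda+\ell_jZZ^\top+\tau_jI$. Since $ZZ^\top\preceq2Z_jZ_j^\top+2\|K_j-K\|^2I$, we get $W_j+\tau_jI\succeq cM_j$. Combining this with (4), the bound on $V_1$, and $M_{j+1}\preceq2M_j$ gives $V_j\succeq cM_j$ for all $j\ge1$.

*Cost of an epoch.* Lemma 1(a) in Frobenius norm gives
$$\ell_j\|K_j-K\|_F^2\le C\ell_j\beta\operatorname{tr}V_j^{-1}\le C\tau_j^2\operatorname{tr}M_j^{-1}.$$
The probing cost obeys the same bound:
$$\ell_j\operatorname{tr}\Sigma_j\le C\tau_j\operatorname{rank}\Pi_j\le C\tau_j^2\operatorname{tr}(W_j+\tau_jI)^{-1}\le C\tau_j^2\operatorname{tr}M_j^{-1}.$$
Finally, $\ell_j\le2T$ and $\beta\ge d_x$ imply $M_j/\ell_j\succeq M(\theta)/(2T)$. Hence
$$\tau_j^2\operatorname{tr}M_j^{-1}\le(2\beta/d_x)\Gamma_T(\theta)\le CL\,\Gamma_T(\theta).$$
Lemma 4 completes the proof. ∎

The rate is explicit for the log of a single controller.

**Corollary 1 (Closed-loop logs).** Let $\Lambda=NZ_{K_b}Z_{K_b}^\top$ with $\|K_b\|^2\le\kappa$, and let $\sigma_1,\dots,\sigma_{d_u}$ be the singular values of $K_b-K(\theta)$. Then
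$$\Gamma_T(\theta)+d_x^2\ \asymp\ d_x^2+\sum_{i=1}^{d_u}\min\Big\{\sqrt{d_xT},\ \frac{d_xT}{\min\{N,T\}\,\sigma_i^2}\Big\}.$$

*Proof.* On $v=(a,b)$, the form $\Lambda+TZZ^\top$ equals $N\|a+K_b^\top b\|^2+T\|a+K^\top b\|^2$. Of the two vectors inside these norms, let $a'$ be the one with the larger weight. Up to absolute constants, the form is
$$\max\{N,T\}\|a'\|^2+\min\{N,T\}\|(K_b-K)^\top b\|^2 .$$
The map $(a,b)\mapsto(a',b)$ and its inverse have norm at most $C$. Add $\tau\|v\|^2$ and take the trace of the inverse. The $a'$ block contributes at most $Cd_x^2$ to $\Gamma_T$, and the $b$ block gives the stated sum. ∎

This has two consequences.

1. *Hybrid control can beat both pure methods.* Take $N\ge T$ and let all the $\sigma_i$ be small positive constants. HCE then has polylogarithmic regret. Under the hypotheses of Section 5.1, offline learners suffer $\Omega(T)$ and online learners suffer $\Omega(\sqrt T)$.
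2. *A log helps where its controller differs from the optimal one.* If $K_b$ happens to equal $K(\theta)$, the local minimax regret remains $\tilde\Theta(d_u\sqrt{d_xT})$ for every $N$, up to the additive $d_x^2$.

We also obtain the optimal dependence on the nondegeneracy condition of Cassel et al. (2020).

**Corollary 2 (Known state matrix).** Suppose $A$ is known and there is no dataset. Let
$$\Gamma^A(\theta)=\sum_{i=1}^{d_u}\min\{\sqrt{d_xT},\ d_x/\sigma_i(K(\theta))^2\}.$$
One policy has regret at most $CL^2(\Gamma^A(\theta)+d_x^2)$ at every $\theta\in\Theta$. Under the hypotheses of Theorem 3 with $\mathcal L=\{0\}\times\mathbb R^{d_u}$, every policy has worst-case regret at least $c\,\Gamma^A(\theta_\star)-Cd_x^2$ on $\mathcal N$.

*Proof.* Knowing $A$, the learner can simulate transitions from $(\sqrt Te_i,0)$ for $i\le d_x$. This gives $\Lambda=T\operatorname{diag}(I,0)$, so Theorem 4 and Corollary 1 apply with $K_b=0$ and $N=T$. For the lower bound, take $\Lambda=0$. The restriction of $M(\theta_\star)$ to $\mathcal L$ is then $TK(\theta_\star)K(\theta_\star)^\top+\tau I$. ∎

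## 6 Conclusion and Future Work

The value of offline data in adaptive LQR is governed by the coverage it adds to the optimal closed loop. HCE achieves the resulting rate without knowing that closed loop in advance.

Our bounds leave logarithmic factors, the dependence on $\kappa$, and an additive $d_x^2$ unresolved. Sharp dimension dependence remains open for general model classes, for nearly singular $A$, and for $d_u\gg d_x$. Partial observation and logs from a different system are natural next cases.

## A Upper Bound Proofs

### A.1 A Perturbation Lemma

Local estimates of the following type appear in Simchowitz and Foster (2020). We give a direct proof valid on all of $\Theta$.

**Lemma 1.** Let $\theta,\theta'\in\Theta$, and let $\|\cdot\|_\circ$ be the operator or Frobenius norm. Then:

- (a) $\|K'-K\|_\circ\le C\|\Delta\|_\circ$.
- (b) $\|\Delta_B^\top PF\|_\circ\le C(\|K'-K\|_\circ+\|\Delta Z\|_\circ)$.
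- (c) $\delta\le C(\|\Delta_B^\top PF\|+\|\Delta Z\|+\|\Delta\|\delta)$.
- (d) If $\sigma_{\min}(A)\ge1/\kappa$, then $\|\Delta\|_\circ\le C(\|K'-K\|_\circ+\|\Delta Z\|_\circ)$.

*Proof.* By (1), $P=Q+\tilde K^\top RK+(\theta Z_{\tilde K})^\top PF$ for every gain $\tilde K$. Apply this to $\theta$ with $\tilde K=K'$, and apply its transpose to $\theta'$ with $\tilde K=K$. Subtracting gives
$$P'-P=F'^\top(P'-P)F+F'^\top P'\Delta Z+(\Delta Z')^\top PF .$$
Iterating and using (2), we obtain $\|P'-P\|_\circ\le C(\|\Delta Z\|_\circ+\|\Delta Z'\|_\circ)$.

Next, subtract the second equations in (1) for the two systems and use $F'=F+\Delta Z+B'(K'-K)$:
$$\Psi'(K'-K)+\Delta_B^\top PF=-B'^\top P'\Delta Z-B'^\top(P'-P)F .$$
The right side has norm at most $C(\|\Delta Z\|_\circ+\|\Delta Z'\|_\circ)$. This gives (a). Substituting $\Delta Z'=\Delta Z+\Delta_B(K'-K)$ gives (b) and (c).

For (d), equation (1) implies $A=(I+BR^{-1}B^\top P)F$, so $\sigma_{\min}(PF)\ge c$. Thus (b) bounds $\Delta_B$, and $\Delta_A=\Delta Z-\Delta_BK$. ∎

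### A.2 Concentration Lemmas

The next two lemmas are standard in system identification; see Sarkar and Rakhlin (2019). In both, the vectors $a_i$ are predictable and $\varepsilon_i\sim N(0,I_q)$ is independent of the past.

**Lemma 2.** Let $V=I+\sum_{i\le k}a_ia_i^\top$. With probability at least $1-\eta$, for all $k$,
$$\Big\|V^{-1/2}\sum_{i\le k}a_i\varepsilon_i^\top\Big\|^2\le4\log\det V+13q+8\log(1/\eta).$$

*Proof.* For a fixed unit vector $v$, Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) states that, with probability at least $1-\eta'$ and for all $k$,
$$\Big\|V^{-1/2}\sum_{i\le k} a_i\varepsilon_i^\top v\Big\|^2\le\log\det V+2\log(1/\eta').$$
Take a union bound over a $1/2$-net of the sphere of size at most $5^q$. ∎

**Lemma 3.** Let $y_i=a_i+\varepsilon_i$ and $k\ge C(q\log(2+X)+\log(1/\eta))$. With probability at least $1-2\eta$, either $\sum_{i\le k}\|a_i\|^2>X$ or $\sum_{i\le k}y_iy_i^\top\succeq(k/2)I$.

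*Proof.* A $k\times q$ standard Gaussian matrix has least singular value at least $\sqrt k-\sqrt q-\sqrt{2\log(1/\eta)}$ with probability at least $1-\eta$. On this event, $\sum\varepsilon_i\varepsilon_i^\top\succeq(3k/4)I$.

If $\sum\|a_i\|^2\le X$, the bound $b$ in Lemma 2 is at most $k/4-1$. For a unit vector $v$, put $s=\|V^{1/2}v\|$. Then
$$\sum_i(v^\top y_i)^2\ge s^2-1-2s\sqrt b+3k/4\ge3k/4-1-b\ge k/2 .\qquad∎$$

*Verification of (3).* Write the logged input as $K_bx_i+\Sigma_b^{1/2}g_i$, and let $y_i=(x_i,g_i)$. Then $z_i^{\rm off}=Jy_i$ for a fixed matrix $J$ with $NJJ^\top=\Lambda$. Stability gives $\mathbb E y_iy_i^\top\preceq CI$, which proves the expectation bound. For the probability bound, apply Lemma 3 with $\eta=e^{-11L}$ and $X=CdNe^{11L}$, together with Markov's inequality. Here $N\le\operatorname{tr}\Lambda\le e^L$, and the total failure probability is at most $3e^{-11L}\le e^{-10L}$.

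**Lemma 4.** Put $G_j=\ell_j(Z_jZ_j^\top+\operatorname{diag}(0,\Sigma_j))$. Under either probing rule, there is an event $\mathcal E$ on which the fallback is never used and the following hold for every epoch $j\ge1$:

- (i) $\theta\in\mathcal C_j$, and $\|(\theta'-\theta)V_j^{1/2}\|^2\le\beta$ for all $\theta'\in\mathcal C_j$.
- (ii) $\Lambda_{\rm off}\succeq\Lambda/\kappa$, $V_j\succeq\Lambda_{\rm off}+G_{j-1}/2$, and $G_0\succeq c\ell_0I$.

Moreover, suppose a deterministic $\Phi$ satisfies $\ell_j(\|K_j-K\|_F^2+\operatorname{tr}\Sigma_j)\le\Phi$ on $\mathcal E$ for all $j\ge1$. Then $\mathrm{Reg}_T\le C(L\Phi+d^2L^2)$.

*Proof.* Draw $g_t$ at all times, including after a fallback. Let $\Xi$ be the largest norm among $x_0$ and the $w_t,g_t$ with $t<T$. Define $\mathcal E$ as the intersection of four events:

1. $\Lambda_{\rm off}\succeq\Lambda/\kappa$ and $\operatorname{tr}\Lambda_{\rm off}\le\kappa e^{11L}$.
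2. $\Xi^2\le CdL$.
3. The conclusion of Lemma 2 holds for the offline transitions followed by the online ones, with $\eta=e^{-10L}$.
4. The conclusion of Lemma 3 holds for $y_t=(x_t,g_t)$ in each completed epoch, with $\eta=e^{-11L}$ and $X=4C_1^2e^{3L}$.

Then $\mathbb P(\mathcal E^c)\le Ce^{-10L}$. Under both rules, $\|K_j\|^2\le\kappa$ and $\Sigma_j\preceq4\kappa I$ always.

*Induction over epochs.* On $\mathcal E$, stability of $K_s$ gives $\|x_t\|\le C\Xi$ in epoch $0$. Suppose no fallback occurs before $t_j$. Then $\log\det V_j\le CdL$. Since $(\hat\theta_j-\theta)V_j=\sum wz^\top-\theta$, event 3 gives $\theta\in\mathcal C_j$ when $C_2$ is large. The triangle inequality gives the rest of (i).

In epoch $i<j$, we have $z_t=J_iy_t$ with $\ell_iJ_iJ_i^\top=G_i$. The predictable parts of the $y_t$ have total squared norm at most $X$, so event 4 gives the bound on $V_j$ in (ii). The matrix $J_0$ has a bounded inverse, so $G_0\succeq c\ell_0I$.

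As $\theta_j\in\mathcal C_1$, we get $\|\theta_j-\theta\|^2\le C/C_3$. For large $C_3$, Lemma 1(a) and (2) imply
$$\|P^{1/2}(A+BK_j)P^{-1/2}\|\le1-1/(4\kappa). \tag{5}$$
All epochs $j\ge1$ therefore contract in the same norm. Hence $\|x_t\|\le C\Xi\le C_1e^L$ through epoch $j$, with $C$ independent of $j$. This completes the induction.

*Regret on $\mathcal E$.* Let $\mathcal E_j$ be the event that epoch $j$ starts without fallback, (5) holds, $\|x_{t_j}\|^2\le CdL$, and the bound $\Phi$ holds for epoch $j$. This event contains $\mathcal E$ and is determined at time $t_j$.

Given the past and $\mathcal E_j$, consider the trajectory that runs epoch $j$ with the fallback disabled. It agrees with the actual trajectory on $\mathcal E$. Its states have geometrically decaying means and covariances at most $CI$. Its expected regret is therefore at most
$$C\|x_{t_j}\|^2+C\ell_j(\|K_j-K\|_F^2+\operatorname{tr}\Sigma_j)\le C(dL+\Phi).$$
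Epoch $0$ likewise costs at most $Cd\ell_0\le Cd^2L$. There are $O(L)$ epochs.

*Regret off $\mathcal E$.* The fallback ensures $\|\xi_t\|\le C(e^L+\Xi)$ on every path. Thus $\mathbb E(\sum_t\|\xi_t\|^2)^2\le Ce^{6L}$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(1)$. ∎

### A.3 Proof of Theorem 1

Work on $\mathcal E$, and fix $j\ge1$ and $\theta'\in\mathcal C_j$. Lemma 4 gives $\|\Delta\Lambda^{1/2}\|^2\le\kappa\beta$. We claim that
$$T^{-1}+\|\Delta Z\|^2+\delta^2\|\Delta\|^2\le C\beta/\ell_j. \tag{6}$$
The first term satisfies this because $\ell_j\le2T$. For $j=1$, the other terms do because $V_1\succeq c\ell_0I$.

For $j\ge2$, both $\theta$ and $\theta'$ lie in $\mathcal C_{j-1}$. Hence $\|K-K_{j-1}\|\le D_{j-1}$ and $\delta\le2D_{j-1}$. Lemma 4 gives
$$\|\Delta Z_{j-1}\|^2\le4\beta/\ell_j,\qquad D_{j-1}^2\|\Delta_B\|^2\le4\beta/\ell_j .$$
We also have $\delta\le2\sqrt\kappa$ and
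$$\|\Delta Z\|\le\|\Delta Z_{j-1}\|+D_{j-1}\|\Delta_B\|,\qquad \|\Delta\|\le\|\Delta Z\|+C\|\Delta_B\|.$$
Together these prove (6).

By Definition 1, $\ell_j\delta^2\le C\beta\,\mathsf H_T(\theta,\kappa\beta)$ for every $\theta'\in\mathcal C_j$. The triangle inequality gives the same bound for $\ell_jD_j^2$. Apply Lemma 4 with $\Phi=Cd\beta\,\mathsf H_T(\theta,\kappa\beta)$. ∎

## B Lower Bound Proofs

### B.1 Bounding Information by Regret

Let $\mathbb P^t_\theta$ be the law of the dataset and $(x_0,u_0,\dots,x_t,u_t)$ under a given policy $\pi$.

**Lemma 5.** Suppose $\mathrm{Reg}_T(\pi,\theta)<\infty$. There is $U\succeq0$ with $\operatorname{tr}U\le C\,\mathrm{Reg}_T(\pi,\theta)$ such that, for all $\theta'$ and $t<T$,
$$\mathrm{KL}(\mathbb P^t_\theta\,\|\,\mathbb P^t_{\theta'})\le C\operatorname{tr}\big(\Delta(\Lambda+tZZ^\top+U)\Delta^\top\big).$$
Also $\mathbb E\sum_{t<T}\|x_t\|^2\le C(d_xT+\mathrm{Reg}_T(\pi,\theta))$.

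*Proof.* We have $x_{t+1}=Fx_t+B\xi_t+w_t$. Define $\bar x_0=x_0$ and $\bar x_{t+1}=F\bar x_t+w_t$. By (2), $\mathbb E\bar x_t\bar x_t^\top\preceq CI$. Young's convolution inequality gives $\sum\|x_t-\bar x_t\|^2\le C\sum\|\xi_t\|^2$. This proves the second claim.

Write $z_t=Z\bar x_t+r_t$ and $U=\mathbb E\sum_{t<T}r_tr_t^\top$. Then $\operatorname{tr}U\le C\,\mathrm{Reg}_T(\pi,\theta)$, and $\mathbb E\sum_{s<t}z_sz_s^\top\preceq CtZZ^\top+2U$. By the chain rule, the divergence equals
$$\tfrac12\operatorname{tr}\Big(\Delta\,\mathbb E_\theta\Big[\Lambda_{\rm off}+\sum_{s<t}z_sz_s^\top\Big]\Delta^\top\Big).$$
Assumption 2 finishes the proof. ∎

### B.2 Proof of Theorem 2

*The lower bound.* Fix $\theta'$ with $\delta>0$ and $\|\Delta\Lambda^{1/2}\|^2\le c/d$, and fix a policy. If its regret at $\theta$ exceeds $c/\|\Delta\|^2\ge c\,h_T(\theta,\theta')$, we are done.

Otherwise, take any $t<T$ with $t\le c/(d\|\Delta Z\|^2)$. For small $c$, Lemma 5 bounds the divergence by $1/8$. Pinsker's inequality then bounds the total variation distance by $1/4$.

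Let $v$ be a top right singular vector of $K'-K$. Given the past, $v^\top x_t$ is Gaussian with variance one, so $\mathbb P_\theta(|v^\top x_t|\ge1/2)\ge0.6$. Therefore
$$\mathbb E_\theta\|u_t-Kx_t\|^2+\mathbb E_{\theta'}\|u_t-K'x_t\|^2\ge\frac12\int\|(K'-K)x_t\|^2\,d(\mathbb P^t_\theta\wedge\mathbb P^t_{\theta'})\ge\frac{\delta^2}{8}(0.6-0.25).$$
There are at least $\min\{T,\,c/(d\|\Delta Z\|^2)\}$ such times. Summing over them shows that one of the two regrets is at least $(c/d)h_T(\theta,\theta')$. Take the supremum over $\theta'$.

*Comparing radii.* If $\Lambda=0$, the radius is irrelevant. For convex $\Theta$, we show that
$$\mathsf H_T(\theta,\rho)\le C\big(1+\alpha^{-2}\,\mathsf H_T(\theta,\alpha^2\rho)\big),\qquad0<\alpha\le1. \tag{7}$$
It suffices to consider an admissible $\theta'$ for which $h=h_T(\theta,\theta')$ exceeds a large constant. Then $\|\Delta\|\le h^{-1/2}$ and $\|\Delta Z\|\le\delta h^{-1/2}$. Lemma 1(c) gives $\|\Delta_B^\top PF\|\ge c\delta$.

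Applying Lemma 1(b) to $\theta_\alpha=\theta+\alpha\Delta$ now gives $\|K(\theta_\alpha)-K\|\ge c\alpha\delta$. Consequently,
$$\frac1{h_T(\theta,\theta_\alpha)}\le\frac{T^{-1}+\alpha^2\|\Delta Z\|^2}{c\alpha^2\delta^2}+\alpha^2\|\Delta\|^2\le\frac C{\alpha^2h}.$$
Since $\theta_\alpha$ is admissible at radius $\alpha^2\rho$, this proves (7).

Take $\rho=\kappa\beta$ and $\alpha^2\rho=c/d$. Then $\mathsf H_T(\theta,\kappa\beta)\le C(1+d^3L\,\mathsf B_T(\theta))$, and Theorem 1 gives the second claim. ∎

### B.3 Proof of Theorem 3

Write $M=M(\theta_\star)$, $K_\star=K(\theta_\star)$, $Z_\star=Z_{K_\star}$ and $\Gamma=\Gamma^{\mathcal L}$. For $\theta\in\mathcal N$, Lemma 1(a) gives $T\|K(\theta)-K_\star\|^2\le C\tau$. Hence
$$cM\preceq M(\theta)\preceq CM, \tag{8}$$
which proves the last claim of the theorem. For the main claim, we may assume that the regret is at most $\Gamma$ throughout $\mathcal N$.

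*A family of systems.* Let $v_1,\dots,v_p\in\mathcal L$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_p$. Let $J$ be the $p\times d$ matrix with rows $\mu_i^{-1/2}v_i^\top$. For $S\in\{\pm1\}^{d_x\times p}$, set
$$\theta_S=\theta_\star+\epsilon SJ,$$
where $\epsilon\le1/32$ is a small constant. Call $S$ *good* if $\|S\|\le32\sqrt{d_x}$.

For uniform $S$, comparison with a Gaussian matrix gives $\mathbb E\|S\|\le\sqrt{\pi/2}\,(\sqrt{d_x}+\sqrt p)\le3.2\sqrt{d_x}$. So $S$ is good with probability at least $0.9$. Since $\mu_i\ge\tau$, every good $S$ satisfies
$$\|\theta_S-\theta_\star\|\le32\epsilon(d_x/T)^{1/4}, \tag{9}$$
and thus $\theta_S\in\mathcal N$.

*The signs cannot be recovered.* Give entry $(a,i)$ the weight $\omega_{ai}=T/(\Gamma\mu_i)$. These weights sum to one. Let $S^{ai}$ be $S$ with that entry flipped, and let $\mathbb P_S=\mathbb P^{T-1}_{\theta_S}$. For good $S$, Lemma 5 and (8) give
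$$\mathrm{KL}(\mathbb P_S\,\|\,\mathbb P_{S^{ai}})\le C\epsilon^2\big(1+v_i^\top U_Sv_i/\mu_i\big),\qquad\operatorname{tr}U_S\le C\Gamma.$$
Using $\mu_i^2\ge\tau^2=d_xT$, we obtain
$$\sum_{a,i}\omega_{ai}\,\mathrm{KL}(\mathbb P_S\,\|\,\mathbb P_{S^{ai}})\le C\epsilon^2(1+\operatorname{tr}U_S/\Gamma)\le C\epsilon^2 .$$
By Pinsker's and Jensen's inequalities, the weighted average of the total variation distances is at most $0.2$ when $\epsilon$ is small.

For an estimator $\hat S$, define $\mathrm{err}=\sum_{a,i}\omega_{ai}\mathbf 1\{\hat S_{ai}\ne S_{ai}\}\in[0,1]$. For each entry, both $S$ and $S^{ai}$ are good with probability at least $0.8$. Pair them and use the two-point testing inequality. Averaging over uniform $S$ gives
$$\operatorname{avg}_S\big[\mathbf 1\{S\text{ good}\}\,\mathbb E_S\,\mathrm{err}\big]\ge\tfrac12(0.8-0.2)=0.3. \tag{10}$$

*Small regret recovers the signs.* Let $\hat K$ minimize $\sum_{t<T}\|u_t-\hat Kx_t\|^2$. Let $\hat S$ minimize $\|K(\theta_{\hat S})-\hat K\|_F$ over good matrices. By (10), some good $S$ has $\mathbb E_S\,\mathrm{err}\ge0.3$. Fix this $S$, and write $\theta=\theta_S$ and $\Delta=\theta_{\hat S}-\theta_S$. Then
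$$T\|\Delta\|_F^2=4\epsilon^2\,\Gamma\cdot\mathrm{err}.$$
By Lemma 1(d) and the choice of $\hat S$,
$$\|\Delta\|_F\le C\big(\|\hat K-K\|_F+\|\Delta Z_\star\|_F+\|\Delta\|_F\|K-K_\star\|\big).$$
For small $\epsilon$, (9) and Lemma 1(a) let us absorb the last term into the left side.

Since $JMJ^\top=I$, we have $\|JZ_\star\|^2\le1/T$. This matrix has $d_x$ columns, so
$$\|\Delta Z_\star\|_F^2\le\epsilon^2\|\hat S-S\|^2\,\|JZ_\star\|_F^2\le Cd_x^2/T.$$
With $\epsilon$ now fixed, it follows that
$$\Gamma\cdot\mathrm{err}\le CT\|\hat K-K\|_F^2+Cd_x^2. \tag{11}$$

Because $\Gamma\le d\tau\le dT$, Lemma 5 gives $\mathbb E_S\sum_t\|x_t\|^2\le CdT$. The same bound holds for the predictable parts of the states. Lemma 3 and Markov's inequality then show that $\sum_tx_tx_t^\top\succeq(T/2)I$ with probability at least $0.9$. On that event, orthogonality of least squares gives
$$\frac T2\|\hat K-K\|_F^2\le\sum_t\|(\hat K-K)x_t\|^2\le\sum_t\|\xi_t\|^2 .$$
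Take expectations in (11) over this event. We obtain $0.2\,\Gamma\le C\,\mathrm{Reg}_T(\pi,\theta_S)+Cd_x^2$. ∎

### B.4 Proof of Proposition 1

Take $\Delta=E\,[-K_b\ \ I]$, with $E$ scaled so that $\|\Delta\|=r$. Then $\Delta Z_{K_b}=0$, so the log has the same law under $\theta$ and $\theta'=\theta+\Delta$.

We have $\|\Delta Z\|=\|E(K-K_b)\|\le r\|K-K_b\|$. When $\|K-K_b\|$ is at most a small constant, Lemma 1(d) therefore gives $\delta\ge cr$.

An offline learner's gain $\hat K$ has the same distribution under both systems. Given $\hat K$, each state has second moment at least $I$. The two regrets thus sum to at least
$$T\,\mathbb E\big[\|\hat K-K\|^2+\|\hat K-K'\|^2\big]\ge T\delta^2/2\ge cr^2T .\qquad∎$$
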